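# The Price of Verifying a Decision Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A contractor may claim that the decision tree it delivers is within $\varepsilon$ of the best tree with $k$ leaves. In PAC verification, the client checks this claim using an untrusted proof and a small sample of its own, with no assumption on the data distribution. Learning takes $\Theta(k/\varepsilon^2)$ samples in fixed dimension, and with one feature verification takes $\Theta(\sqrt k/\varepsilon^2)$. With two or more features the exponent of $k$ was open: for unions of $k$ disjoint boxes, the known bounds were $1/2$ and $6/7$.

We show that the exponent is $1/2$ in every fixed dimension, both for these unions and for axis-parallel trees. In the plane the optimal sample size is $\Theta(\sqrt{k\log k}/\varepsilon^2)$. The protocol has one message, and the honest prover needs only $\tilde O(k/\varepsilon^2)$ samples.

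We then locate the limits of this saving. Trees on $d$ features can be verified from $k^{1/2+o(1)}$ samples if and only if $d=o(\log k)$, and they need $k^{1-o(1)}$ samples once $d=\omega(\log k)$. Oblique splits raise the cost to $\Omega(k/(\varepsilon^2\log k))$ in the plane and to $\Omega(k/\varepsilon^2)$ in three dimensions. Overlapping rectangles cost $\Omega(k/\varepsilon^2)$ already in the plane. All lower bounds allow unlimited interaction and improper outputs.

## 1 Introduction

A client who outsources training receives a model and a promise that no model of the same size is much better. A holdout sample of size $O(1/\varepsilon^2)$ measures the error of the delivered model. It does not check the promise, which concerns all the models that were not delivered. The client could retrain, but then it would need as much data as the contractor. PAC verification (Goldwasser et al., 2021) asks how much of that data can be replaced by a proof that the client does not trust.

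Every class of VC dimension $v$ needs $\Omega(\sqrt v/\varepsilon^2)$ verifier samples (Mutreja and Shafer, 2023). Unions of $k$ intervals attain this bound (Mutreja and Shafer, 2023, for the dependence on $k$; Bun et al., 2026, for both parameters). For unions of $k$ disjoint boxes in $d$ dimensions, Bun et al. (2026, Theorem 1.10) gave the first protocol. It uses $k^{6/7}\log^d(k)\,\mathrm{poly}_d(1/\varepsilon)$ verifier samples. The exponent $6/7$ is optimal for two-sample testing on disjoint boxes (Diakonikolas et al., 2024), so one might expect a second feature to make verification polynomially harder. We show that it costs a factor of $\sqrt{\log k}$.

**The main result in one formula.** For axis-parallel trees with $k$ leaves on a fixed number $d\ge2$ of real features, the optimal verifier sample size $V$ satisfies

$$
\frac{\sqrt k\,(\log k)^{(d-1)/2}}{\varepsilon^2}\;\lesssim\;V\;\lesssim\;\frac{\sqrt k\,(\log k)^{d-3/2}}{\varepsilon^2}.
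\tag{1}
$$

The two sides agree when $d=2$.

**Contributions.** Table 1 collects the rates.

1. *The square-root law* (Section 3). We give a general protocol for classes that can be bracketed inside linear spaces of small dimension (Proposition 1). We construct such spaces for boxes under every distribution and prove (1) (Theorem 1).
2. *A barrier for oblique splits* (Section 4). With linear threshold splits, no proof saves more than logarithmic factors over learning, even with two features (Theorem 2).
3. *The range of the law* (Section 5). The exponent of $k$ moves from $1/2$ to $1$ at $d\asymp\log k$ (Theorem 3). The law also fails if the boxes may overlap (Proposition 2).

**Table 1.** Verifier sample sizes multiplied by $\varepsilon^2$, for large $k$. Upper bounds marked † come from learning without a prover.

| Class | Features | Lower bound | Upper bound |
|---|---|---|---|
| Axis-parallel trees, disjoint boxes | $2$ | $\sqrt{k\log k}$ | $\sqrt{k\log k}$ |
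| Axis-parallel trees | fixed $d\ge2$ | $\sqrt k\log^{(d-1)/2}k$ | $\sqrt k\log^{d-3/2}k$ |
| Disjoint boxes | fixed $d\ge2$ | $\sqrt k\log^{(d-1)/2}k$ | $\sqrt k\log^{2d}(k/\varepsilon)$ |
| Axis-parallel trees | $d=o(\log k)$ | $\sqrt k$ | $k^{1/2+o(1)}$ |
| Axis-parallel trees | $d\ge\log^2k$ | $k$ | $k\log d$ † |
| Oblique trees | $2$ | $k/\log k$ | $k\log k$ † |
| Oblique trees | fixed $d\ge3$ | $k$ | $k\log k$ † |
| Overlapping boxes | fixed $d\ge2$ | $k$ | $k\log k$ † |

**Positioning.** The closest technical precedents for the upper bound are the multiscale test for intervals of Diakonikolas et al. (2015) and the identity test for multidimensional histograms of Diakonikolas et al. (2019). The latter assumes that the unknown distribution is close to a histogram and that the reference is given. Here the distribution is arbitrary, and the reference is a sample supplied by the prover.

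Our lower bounds use the reduction to testing of Mutreja and Shafer (2023) and the second-moment method of Ingster (1987). The oblique construction uses the unpredictable walks of Häggström and Mossel (1998). Our contributions are the bracketing protocol, the refinement of box partitions that gives the sharp planar rate, and the hard families of trees.

## 2 The verification problem

Let $P$ be an unknown law on $\mathbb R^d\times\{\pm1\}$. Write $Pf=\mathbb E_Pf$ and $\ell_h(x,y)=\mathbf 1\{h(x)\ne y\}$. Given a class $\mathcal H$, call a classifier $h$ *good* if
$$P\ell_h\le\inf_{h'\in\mathcal H}P\ell_{h'}+\varepsilon.$$

A prover and a verifier draw independent private samples from $P$ and exchange messages. The verifier then rejects or outputs a classifier. A protocol must satisfy two conditions for every $P$.

- *Completeness.* With the honest prover, the verifier outputs a good classifier with probability at least $9/10$.
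- *Soundness.* With any prover, even one that knows $P$, the verifier outputs a classifier that is not good with probability at most $1/10$.

Let $V(\mathcal H,\varepsilon)$ be the least number of verifier samples in such a protocol. Throughout, $0<\varepsilon\le1/16$ and $\log$ is to base 2.

**The classes.** A *box* is a product of intervals.

- $\mathcal T_{k,d}$ consists of decision trees with at most $k$ leaves whose nodes compare one coordinate with a threshold.
- $\mathcal U_{k,d}\supseteq\mathcal T_{k,d}$ consists of classifiers whose positive set is a union of at most $k$ disjoint boxes.
- $\mathcal O_{k,d}$ consists of *oblique* trees with at most $k$ leaves, whose nodes test membership in a halfspace.

For fixed $d$, the VC dimension of $\mathcal T_{k,d}$ is $\Theta(k)$ (Appendix A). The general lower bound therefore gives only $\Omega(\sqrt k/\varepsilon^2)$.

## 3 The square-root law

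In our protocol the prover sends an empirical law $\hat P$. The verifier checks that $\hat P$ gives every classifier nearly its true error, and then minimizes the error under $\hat P$. The following structure makes the check cheap. Put $J=\lceil\log(4/\varepsilon)\rceil$.

**Definition 1 (Bracket systems).** Let $R,M\ge1$. A *bracket system of order $(R,M)$* for $\mathcal H$ consists of:

- linear spaces $W_0\subseteq\dots\subseteq W_J$ of finitely valued measurable functions of $(x,y)$, with $r_j=\dim W_j\le R\,2^{3j/2}$;
- for every $h\in\mathcal H$ and $0\le j\le J$, functions $f^-_{h,j}\le\ell_h\le f^+_{h,j}$ in $W_j$, bounded in absolute value by $M$.

The system *fits* a law $\hat P$ if $\hat P(f^+_{h,j}-f^-_{h,j})\le2^{-j}$ for all $h$ and $j$.

**Proposition 1 (Checking an untrusted sample).** *Given a bracket system of order $(R,M)$ and a finitely supported law $\hat P$, there is a test that uses $O(M\sqrt R/\varepsilon^2)$ samples from $P$ and has the following properties.*

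*(i) If the system fits $\hat P$ and $\sup_h|P\ell_h-\hat P\ell_h|>\varepsilon/2$, the test rejects with probability at least $0.99$.*

*(ii) Suppose $\hat P$ is the empirical law of $m$ samples from $P$, drawn independently of the system, where*
$$m\ge \frac{CM(J+1)^5}{\varepsilon^2}\max_j 2^{-j}r_j\log(2r_j)$$
*for a large absolute constant $C$. Then the test accepts with probability at least $0.97$.*

A quadratic statistic compares $P$ with $\hat P$ on all of $W_j$ at a cost proportional to $\sqrt{r_j}$. The finer spaces are larger, but they represent only small corrections, so they can be checked less accurately. The proof is in Appendix B.

**Theorem 1 (Axis-parallel trees and disjoint boxes).** *Fix $d\ge2$. There are $c_d,C_d,k_d>0$ such that, for $k\ge k_d$,*
$$
c_d\frac{\sqrt k\,(\log k)^{(d-1)/2}}{\varepsilon^2}\le V(\mathcal T_{k,d},\varepsilon)\le C_d\frac{\sqrt k\,(\log k)^{d-3/2}}{\varepsilon^2}.
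$$
*The same lower bound holds for $\mathcal U_{k,d}$, and*
$$V(\mathcal U_{k,d},\varepsilon)\le C_d\sqrt k\,\log^{2d}(k/\varepsilon)/\varepsilon^2.$$
*For $d=2$, both classes have $V=\Theta(\sqrt{k\log k}/\varepsilon^2)$. The upper bounds are attained with one message and an output in the class. The honest prover uses $k\varepsilon^{-2}\log^{O_d(1)}(k/\varepsilon)$ samples.*

*Proof idea.* From a first sample we build $O(k\log^{2d-3}k)$ boxes, called containers, each of mass $O(1/N)$, where $N\asymp k\log^{d-2}k$. Every partition into $k$ boxes can be refined into $O(N)$ boxes that each lie in a container. Subdividing the containers gives a bracket system with $M=1$ and $R=O(k\log^{2d-3}k)$ (Appendix C).

For the lower bound, dyadic boxes of a given volume have about $\log^{d-1}k$ shapes, and Haar functions of different shapes are orthogonal. Choosing a shape independently in many regions spreads the signal over about $k\log^{d-1}k$ directions (Appendix D.2).

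**Interpreting the law.** The logarithmic factor in (1) cannot be removed, so the square root of the VC dimension is not the right answer even for planar trees. The improvement over two-sample testing comes from the prover, which can locate the containers using far more data than the verifier has.

## 4 A barrier for oblique splits

Oblique trees also partition the space into $k$ convex cells. In fixed dimension they can be learned from $O(k\log k/\varepsilon^2)$ samples, and verifying them is almost as expensive.

**Theorem 2 (Oblique trees).** *There are absolute constants $c,k_0>0$ such that, for $k\ge k_0$,*
$$
V(\mathcal O_{k,2},\varepsilon)\ge\frac{ck}{\varepsilon^2\log k},
\qquad
V(\mathcal O_{k,d},\varepsilon)\ge\frac{ck}{\varepsilon^2}\quad(d\ge3).
$$
*Both bounds hold even when the features are known to be uniform on a box.*

*Mechanism.* The prover claims that the labels are pure noise. In fact they are slightly biased along about $k$ thin, disjoint strips, with an independent sign for each strip. To detect this, the verifier must compare points in the same strip.

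If the strips were parallel, it could try every direction. We instead let their slopes drift at every scale, slowly enough that they never cross. Two independent families of strips then rarely line up, and long alignments are exponentially unlikely (Appendix D.3).

## 5 How far does the square-root law extend?

**Many features.** The number of box shapes becomes polynomial in $k$ when $d$ is of order $\log k$. This is where the law ends.

**Theorem 3 (The dimension threshold).** *Fix $\varepsilon$, let $k\to\infty$, and let $d=d(k)\ge2$.*

*(i) $V(\mathcal T_{k,d},\varepsilon)=k^{1/2+o(1)}$ if and only if $d=o(\log k)$.*

*(ii) There are absolute constants $c,k_0>0$ such that, for $k\ge k_0$ and $d\ge2\log k$,*
$$V(\mathcal T_{k,d},\varepsilon)\ge \frac{ck}{\varepsilon^2}\exp\Big(-\frac{2\log^2k}{d}\Big).$$
*This is $k^{1-o(1)}$ when $d=\omega(\log k)$, and $\Omega(k/\varepsilon^2)$ when $d\ge\log^2k$.*

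Part (ii) uses a complete tree with a random feature at each node. Its overlap with an independent copy satisfies a simple recursion (Appendix D.4).

**Overlapping boxes.** The disjointness in Theorem 1 is also necessary.

**Proposition 2 (The cost of overlap).** *For large $k$, verifying unions of $k$ possibly overlapping rectangles in the plane needs $\Omega(k/\varepsilon^2)$ samples. So does verifying disjunctions of two trees from $\mathcal T_{k,2}$.*

## 6 Related work and limitations

Goldwasser et al. (2021) introduced PAC verification and exhibited both a class with a quadratic saving and a class with almost none. Gur et al. (2024) verify learning of Boolean classes under the uniform distribution with the help of a prover that makes membership queries. Proofs for properties of distributions were studied by Chiesa and Gur (2018) and Herman and Rothblum (2022). Without a prover, even testing whether a tree with $k$ leaves fits the data needs $\Omega(k/\log k)$ samples (Blais et al., 2021).

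The geometric part of our proof uses range trees (Bentley, 1980). Cutting a rectangle into two anchored rectangles follows Aronov et al. (2010), and Mustafa and Ray (2017) construct related canonical families of size $O(k\log k)$. Chaining with brackets is classical (Ossiander, 1987), and inner-product tests for high-dimensional means are standard (Chen and Qin, 2010). Unpredictable paths originate with Benjamini et al. (1998). Arias-Castro et al. (2008) used them to prove lower bounds for detecting a path in a lattice.

**Limitations.** For fixed $d\ge3$ we do not determine the power of $\log k$, and for $d\asymp\log k$ we do not determine the exact exponent of $k$. The oblique bounds match learning only up to logarithms. Labels are binary and the confidence is fixed. We count samples and do not optimize communication or running time.

## References

- E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.
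- B. Aronov, E. Ezra, M. Sharir. Small-size ε-nets for axis-parallel rectangles and boxes. *SIAM J. Comput.*, 2010.
- I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.
- J. Bentley. Multidimensional divide-and-conquer. *Commun. ACM*, 1980.
- E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
- S. X. Chen, Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 2010.
- A. Chiesa, T. Gur. Proofs of proximity for distribution testing. *ITCS*, 2018.
- I. Diakonikolas, D. Kane, S. Liu. Testing closeness of multivariate distributions via Ramsey theory. *STOC*, 2024.
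- I. Diakonikolas, D. Kane, V. Nikishkin. Testing identity of structured distributions. *SODA*, 2015.
- I. Diakonikolas, D. Kane, J. Peebles. Testing identity of multidimensional histograms. *COLT*, 2019.
- S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.
- T. Gur, M. Jahanara, M. Khodabandeh, N. Rajgopal, B. Salamatian, I. Shinkar. On the power of interactive proofs for learning. *STOC*, 2024.
- O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions. *Ann. Probab.*, 1998.
- T. Herman, G. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. *STOC*, 2022.
- Yu. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.*, 1987.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
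- N. Mustafa, S. Ray. ε-Mnets: hitting geometric set systems with subsets. *Discrete Comput. Geom.*, 2017.
- S. Mutreja, J. Shafer. PAC verification of statistical algorithms. *COLT*, 2023.
- M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 1987.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

---

## A Roadmap and standard tools

Appendix B proves Proposition 1. Appendix C proves the upper bounds in Theorems 1 and 3. Appendix D proves all the lower bounds. Auxiliary symbols are local to each proof. We use three published results.

**(F1) Optimal design** (Kiefer and Wolfowitz, 1960). For a finite set of vectors spanning $\mathbb R^r$, there is a law $\nu$ on the set such that $v^\top(\mathbb E_\nu ww^\top)^{-1}v\le r$ for every $v$ in the set.

**(F2) Matrix Chernoff** (Tropp, 2012). Take $m$ i.i.d. positive semidefinite $r\times r$ matrices with mean $I$ and norm at most $b$. Their average is $\succeq I/2$ except with probability $re^{-m/(8b)}$.

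**(F3) Relative deviations** (a consequence of Boucheron et al., 2005, Theorem 5.1). Let $P_m$ be the empirical law of $m\ge2$ samples. With probability at least $0.995$, every set $B$ in a class of VC dimension at most $v$ satisfies
$$P(B)\le2P_m(B)+\frac{Cv\log m}m,\qquad P_m(B)\le2P(B)+\frac{Cv\log m}m.$$

**Learning baselines.** The labeling that a tree in $\mathcal T_{k,d}$ induces on $m$ points is determined by its shape, its node features, its leaf labels, and the number of points in each leaf. There are therefore at most $(8d)^k\binom{m+k}{k}$ labelings, and the VC dimension is $O(k\log 2d)$. It is at least $k$, since $k$ points on an axis are shattered.

For oblique trees and overlapping boxes in fixed dimension, the count $m^{O(k)}$ gives VC dimension $O(k\log k)$. Agnostic learning then gives the entries marked † in Table 1.

## B Checking an untrusted sample

### B.1 A mean test

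Soundness must hold without any assumption on the covariance, so the test checks the covariance too.

**Lemma 1.** *Let $\Phi$ take values in $\mathbb R^r$, with $\|\Phi\|^2\le\Lambda$ everywhere, and put $\Sigma=P\Phi\Phi^\top$. Given $v\in\mathbb R^r$, $b,\eta>0$ and $0<\delta\le1/2$, there is a test using*
$$O\big((b/\eta^2+\Lambda/b+1)\log(1/\delta)\big)$$
*samples that, with probability at least $1-\delta$:*

- *accepts if $\|P\Phi-v\|\le\eta/2$ and $\|\Sigma\|_F\le b$;*
- *rejects if $\|P\Phi-v\|>\eta$.*

*Proof.* Draw two independent samples $(Z_i)$ and $(Z'_i)$, each of size $n\ge C(b/\eta^2+\Lambda/b+1)$. Let $\bar\Phi,\bar\Phi'$ be their feature means, and set
$$U=\frac1{n^2}\sum_{i,j}\langle\Phi(Z_i),\Phi(Z'_j)\rangle^2,\qquad T=\langle\bar\Phi-v,\bar\Phi'-v\rangle.$$
Accept when $U\le20b^2$ and $T\le\eta^2/2$.

Write $\sigma=\|\Sigma\|_F$, so that $\mathbb EU=\sigma^2$. If $\sigma\le b$, Markov's inequality gives $\Pr(U>20b^2)\le1/20$.

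Each summand of $U$ lies in $[0,\Lambda^2]$. Its conditional mean given one argument $z$ is $\Phi(z)^\top\Sigma\Phi(z)\in[0,\sigma\Lambda]$. Both have mean $\sigma^2$, so
$$\operatorname{Var}U\le\frac{2\sigma^3\Lambda}{n}+\frac{\sigma^2\Lambda^2}{n^2}.$$
If $\sigma^2>40b^2$, Chebyshev's inequality shows that the test rejects with probability at least $19/20$.

Now suppose $\sigma^2\le40b^2$, and put $\mu=P\Phi-v$. The covariance $\Gamma$ of $\Phi$ satisfies $0\preceq\Gamma\preceq\Sigma$. Hence
$$\mathbb ET=\|\mu\|^2,\qquad \operatorname{Var}T=\frac{2\mu^\top\Gamma\mu}{n}+\frac{\|\Gamma\|_F^2}{n^2}\le\frac{2\|\mu\|^2\sigma}{n}+\frac{\sigma^2}{n^2}.$$
The ratio $\sigma/n$ is at most a small constant times $\eta^2$. So in either case of the lemma, $T$ falls on the wrong side of $\eta^2/2$ with probability at most $1/20$. A majority vote over $O(\log(1/\delta))$ repetitions completes the proof. ∎

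### B.2 Proof of Proposition 1

**The test.** Fix $j$. Let $\phi$ be the vector of a basis of $W_j$, and write $\Sigma_Q=Q\phi\phi^\top$ for a law $Q$. By (F1) there is a law $\nu$ with $\phi^\top\Sigma_\nu^{-1}\phi\le r_j$ everywhere. Put
$$\lambda=2^{-j}/M,\qquad A=\Sigma_{\hat P}+\lambda\Sigma_\nu,\qquad\Phi_j=A^{-1/2}\phi.$$
Then $\|\Phi_j\|^2\le r_j/\lambda$. By Cauchy–Schwarz, every $g\in W_j$ satisfies
$$
|Pg-\hat Pg|\le(\hat Pg^2+\lambda\,\nu g^2)^{1/2}\,\|P\Phi_j-\hat P\Phi_j\|.\tag{2}
$$
Apply Lemma 1 to $\Phi_j$ with $v=\hat P\Phi_j$ and
$$b_j=2\sqrt{r_j},\qquad\eta_j=\frac{\varepsilon\,2^{j/2}}{32(j+1)^2\sqrt M},\qquad\delta_j=\frac1{200(j+1)^2}.$$
Accept if every level accepts. Note that $\sum_j\delta_j\le0.01$.

**Sample size.** Since $\sqrt{r_j}\le\sqrt R\,2^{3j/4}$, level $j$ uses
$$O\Big(M\sqrt R\,\log(j+2)\big[(j+1)^4\,2^{-j/4}\varepsilon^{-2}+2^{7j/4}\big]\Big)$$
samples. As $2^J\le8/\varepsilon$, the sum over $j\le J$ is $O(M\sqrt R/\varepsilon^2)$.

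**Part (i).** Suppose that the system fits $\hat P$ and that $\|P\Phi_j-\hat P\Phi_j\|\le\eta_j$ for all $j$. Fix $h$, and set $g_0=f^+_{h,0}$ and $g_j=f^+_{h,j}-f^+_{h,j-1}$ for $j\ge1$.

Then $g_j\in W_j$, $|g_j|\le2M$, and $\hat P|g_j|\le3\cdot2^{-j}$. So the first factor on the right of (2) is at most $(10M2^{-j})^{1/2}\le4\sqrt M\,2^{-j/2}$. Summing over levels gives
$$|Pf^+_{h,J}-\hat Pf^+_{h,J}|\le\sum_j\frac{\varepsilon}{8(j+1)^2}\le\frac\varepsilon4.$$
Therefore
$$P\ell_h\le Pf^+_{h,J}\le\hat P\ell_h+2^{-J}+\varepsilon/4\le\hat P\ell_h+\varepsilon/2.$$
The lower brackets give $P\ell_h\ge\hat P\ell_h-\varepsilon/2$ in the same way. Under the hypothesis of (i), some level must therefore have distance greater than $\eta_j$. That level rejects with probability at least $0.99$.

**Part (ii).** Fix $j$ and let $A_P=\Sigma_P+\lambda\Sigma_\nu$. The matrix $A_P^{-1/2}AA_P^{-1/2}$ is an average of $m$ i.i.d. positive semidefinite matrices with mean $I$ and norm at most $r_j/\lambda+1$. By (F2), $A\succeq A_P/2$ except with probability $r_j\exp(-m\lambda/(16r_j))$.

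On this event $P\Phi_j\Phi_j^\top\preceq2I$, so its Frobenius norm is at most $b_j$. Also,
$$\|P\Phi_j-\hat P\Phi_j\|^2\le2\|A_P^{-1/2}(P\phi-\hat P\phi)\|^2.$$
The right side has mean at most $2r_j/m$, so it exceeds $\eta_j^2/4$ with probability at most $8r_j/(m\eta_j^2)$.

Since $2^j\le64\cdot2^{-j}/\varepsilon^2$, the stated value of $m$ makes each of these two failure probabilities at most $0.01/(J+1)$. A union bound over these events and the errors of the tests proves (ii). ∎

## C Bracket systems for boxes

**Ties.** Each party replaces every coordinate $x_i$ of its examples by $(x_i,\omega_i)$, where the $\omega_i$ are independent and uniform on $[0,1]$. Pairs are ordered lexicographically. An interval now means an order-convex set. The original boxes remain boxes and all errors are unchanged. Boxes still have VC dimension at most $2d$, and sample points almost surely differ in every coordinate.

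Let $S$ be a set of $m$ points that differ in every coordinate, where $m$ is a sufficiently large power of two. Write $s_e(L)=\binom{L+e}{e}$.

### C.1 Cells

**Lemma 2 (Range trees).** *Let $Q$ be a box containing at most $2^r$ points of $S$, and let $L\le r$ and $0\le e\le d$. There is a family of boxes in $Q$, called cells, with the following properties.*

*(a) The cells form $s_e(L)$ partitions of $Q$, obtained by cutting only the first $e$ coordinates. Each partition has a depth $\ell\le L$ and consists of $2^\ell$ cells, each with at most $2^{r-\ell}$ points.*

*(b) Every box $B\subseteq Q$ is a disjoint union of at most $2^es_e(L)$ boxes $B\cap C$. Here each $C$ is a cell that either has depth $L$ or has its first $e$ sides contained in those of $B$.*

*Proof.* For $e=0$, the only cell is $Q$. For $e\ge1$, bisect $Q$ repeatedly in the first coordinate, to depth $L$, halving the bound on the number of points each time. In each resulting slab of depth $\ell$, apply the construction to the next $e-1$ coordinates with depth budget $L-\ell$. The partitions are indexed by the vectors of $e$ nonnegative integers with sum at most $L$. This proves (a).

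At each depth, at most two slabs are partly covered by the first side of $B$. So either that side covers the root slab, or it is covered disjointly by at most two full slabs of each depth $1,\dots,L$ and at most two partial slabs of depth $L$. By induction, the number of pieces is in both cases at most
$$2\sum_{\ell=0}^L2^{e-1}s_{e-1}(L-\ell)=2^es_e(L).\qquad∎$$

### C.2 Containers

**Lemma 3.** *Let $d\ge2$. Let $L$ be the least nonnegative integer with $2^L\ge k2^{d-2}s_{d-2}(L)$, and put $N=2^L$ and $u=m/N$. There are at most $(2L+1)s_{d-2}(L)N$ boxes, called containers, each with at most $4u$ points of $S$, such that the following holds. Every partition of the space into at most $k$ boxes can be refined into at most $8N$ boxes, each of which lies in a container.*

*Proof.* **Step 1: reduction to two coordinates.** Apply Lemma 2 to the whole space with $e=d-2$. This refines the partition into at most $N$ pieces. Cut these along the last coordinate so that each has at most $u$ points. Since the pieces are disjoint, there are now at most $N+m/u=2N$ of them.

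Each piece either lies in a cell of depth $L$, or is the restriction of a cell to a rectangle in the last two coordinates. We call these two coordinates horizontal and vertical.

**Step 2: the containers of one cell.** A cell of depth $\ell$ holds exactly $2^{L-\ell}u$ points. Bisect it repeatedly in the horizontal coordinate, forming a binary tree of slabs whose leaves hold $u$ points each. Each leaf slab is a container. In particular, cells of depth $L$ are containers.

For each slab other than the root, sweep its points in horizontal order, starting from the side it shares with its sibling. Maintain a partition of the vertical axis into intervals, called buckets, starting with a single bucket. When a bucket holds $2u+2$ swept points, split it into two buckets with $u+1$ points each.

Each bucket that ever exists defines a container. Its vertical side is the bucket. Its horizontal side runs from the starting side through the point at which the bucket is split, or across the whole slab if it is never split. Its other sides are those of the cell. It holds at most $2u+2\le4u$ points.

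A slab with $qu$ points ends with at most $q$ buckets, so it creates at most $2q$ containers. The cell therefore has at most $(2L+1)2^{L-\ell}$ containers. Summing over cells gives the stated count.

**Step 3: covering a piece.** Consider a piece that does not lie in a leaf slab. Take the smallest slab of its cell that contains it, and cut the piece between that slab's two children. Each part has the form $X\times I$ in the last two coordinates, where $X$ is an initial segment in the child's sweep direction.

Stop that sweep after exactly the points with horizontal coordinate in $X$. If there is more than one bucket, each holds at least $u+1$ swept points. The piece has at most $u$ points, so $I$ contains no entire bucket. In every case, $I$ meets at most two buckets.

These buckets are split only beyond $X$, if at all. So the part divides into at most two boxes, each in a container. Each of the at most $2N$ pieces thus gives at most four boxes. ∎

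### C.3 The protocol

The prover sends two independent samples of size $m$. Let $S$ be the feature vectors of the first, and let $\hat P$ be the empirical law of the second.

Below we build a bracket system from $S$. It comes with certain *fine cells*. Each has a *nominal mass*, which is an upper bound on the fraction of $S$ that it contains. The verifier proceeds as follows.

1. Reject if the message is malformed or two points of $S$ share a coordinate.
2. Reject if some fine cell has $\hat P$-mass greater than eight times its nominal mass.
3. Run the test of Proposition 1, and reject if it rejects.
4. Output a minimizer of $\hat P\ell_h$ over the class.

We will check that passing step 2 implies that the system fits $\hat P$. Soundness then follows from Proposition 1(i), because a uniform deviation of at most $\varepsilon/2$ makes the output good.

For the honest prover, apply (F3) to both samples. With probability at least $0.99$, every box satisfies
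$$\hat P(B)\le4|S\cap B|/m+Cd(\log m)/m.$$
So step 2 passes once $Cd(\log m)/m$ is at most the smallest nominal mass. Choose $m$ to satisfy this and the condition of Proposition 1(ii). The honest prover is then rejected with probability at most $0.04$, and a classifier that is not good is output with probability at most $0.01$. This proves completeness.

### C.4 Partitions into boxes

Here $\mathcal H$ is any class whose members are constant on the parts of some partition into at most $k$ boxes. This includes $\mathcal T_{k,d}$.

**Construction.** Take the containers of Lemma 3. Let $L_j$ be the least nonnegative integer with
$$2^{L_j}\ge2^{j+d+8}s_d(L_j).$$
Apply Lemma 2 in each container with $e=d$ and depth $L_j$. The cells of depth $L_j$ are fine, with nominal mass $4\cdot2^{-L_j}/N$. Let $W_j$ be spanned by the constant function and all $\mathbf 1\{x\in C,\,y=b\}$, where $b=\pm1$ and $C$ is a cell constructed at one of the levels $0,\dots,j$.

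Given $h$, refine its partition by Lemma 3 and then by Lemma 2(b). Let $E$ be the union of the resulting pieces that are entire cells. These cells are disjoint, and $h$ is constant on each. Hence
$$f^-_{h,j}=\ell_h\mathbf 1\{x\in E\},\qquad f^+_{h,j}=f^-_{h,j}+\mathbf 1\{x\notin E\}$$
belong to $W_j$ and take values in $[0,1]$. Thus $M=1$.

The complement of $E$ is covered by at most $8N2^ds_d(L_j)$ fine cells. After step 2, its $\hat P$-mass is at most
$$8N\,2^ds_d(L_j)\cdot\frac{32\cdot2^{-L_j}}N\le2^{-j}.$$
So the system fits $\hat P$.

**Dimension.** Evaluate $\sum_\ell s_d(\ell)z^\ell=(1-z)^{-d-1}$ at $z=2^{-1/10}$. This gives $s_d(\ell)\le15^{d+1}2^{\ell/10}$, and so $L_j\le10j/9+O(d)$. Each container therefore has at most $s_d(L_j)2^{L_j}\le2^{11j/9+O(d)}$ cells at level $j$.

Minimality of $L$ gives $N\le k2^{d-1}s_{d-2}(L)$. Hence the system has order $(R,1)$ with
$$
R=2^{O(d)}\,k\,(L+1)\,s_{d-2}(L)^2.\tag{3}
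$$

**Fixed $d$.** Here $L=O(\log k)$, so $R=O(k\log^{2d-3}k)$. Proposition 1 gives the upper bound for trees in Theorem 1.

Moreover, $L_j=j+O(\log(j+2))$. Both $r_j$ and the reciprocal of the nominal mass at level $j$ are therefore at most $k2^j\log^{O(1)}(k/\varepsilon)$. So $m=k\varepsilon^{-2}\log^{O(1)}(k/\varepsilon)$ suffices.

**Growing $d$.** If $d=o(\log k)$, then $2^{O(d)}s_d(\lceil2\log k\rceil)=k^{o(1)}$. It follows that $L\le\lceil2\log k\rceil$ for large $k$, and (3) gives $R=k^{1+o(1)}$. This proves the upper bound in Theorem 3(i).

### C.5 Unions of disjoint boxes

In the plane, the complement of $k$ disjoint rectangles can be partitioned into $O(k)$ rectangles. To see this, sweep a vertical line and track the gaps between the rectangles it meets. Each of the $2k$ entries and exits creates at most two new gaps, and each gap traces out a rectangle. So Section C.4 applies to $\mathcal U_{k,2}$ and gives $O(\sqrt{k\log k}/\varepsilon^2)$.

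For general fixed $d$, apply Lemma 2 directly to the whole space with $e=d$. At level $j$, use the least depth $L_j$ with
$$2^{L_j}\ge k\,2^{j+d+4}s_d(L_j).$$
The cells of depth $L_j$ are fine, with nominal mass $2^{-L_j}$. Define $W_j$ as before.

Decompose each positive box of $h$ by Lemma 2(b). Let $h^\circ$ be positive exactly on the pieces that are entire cells. Let $g$ be the sum of the indicators of the distinct fine cells used for the other pieces. Then
$$f^\pm_{h,j}=\ell_{h^\circ}\pm g$$
are brackets in $W_j$. After step 2, their gap has $\hat P$-mean at most $2\cdot k2^ds_d(L_j)\cdot8\cdot2^{-L_j}\le2^{-j}$.

Put $s=s_d(L_J)=O(\log^d(k/\varepsilon))$. Lemma 2(a) gives $0\le g\le s$, so we may take $M=s+1$. Also $r_j=O(ks^22^j)$, so $R=O(ks^2)$. The verifier needs $O(\sqrt k\,s^2/\varepsilon^2)$ samples, and the prover's sample size is bounded as in Section C.4. This completes the upper bounds. ∎

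## D Lower bounds

### D.1 Hiding a good classifier

For a fixed feature law $\mu$, inner products are in $L^2(\mu)$. A prime denotes an independent copy.

**Lemma 4.** *Let $F$ be a random function with $|F|\le1$ such that $\sup_{h\in\mathcal H}\langle F,h\rangle\ge1/4$ always. If $\beta>0$ and $\mathbb E\exp(\beta\langle F,F'\rangle)\le2$, then*
$$V(\mathcal H,\varepsilon)\ge(\beta/256-7)/\varepsilon^2.$$

*Proof.* Let $P_0$ have features from $\mu$ and independent uniform labels. Let $P_F$ have the same features and $\mathbb E[Y\mid X]=16\varepsilon F(X)$. Every classifier has error $1/2$ under $P_0$. The optimal error under $P_F$ is at most $1/2-2\varepsilon$.

Given a protocol with $n$ verifier samples, construct a test as follows. Run the verifier on the unknown law, while simulating the honest prover on $P_0$. Declare "$P_0$" if a classifier is output and its error on $\lceil6/\varepsilon^2\rceil$ fresh samples exceeds $1/2-\varepsilon/2$.

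Completeness, soundness and Hoeffding's inequality show that this happens with probability at least $0.85$ under $P_0$, and at most $0.15$ under every $P_F$. With $n'=n+\lceil6/\varepsilon^2\rceil$, the laws $P_0^{n'}$ and $\mathbb EP_F^{n'}$ are therefore at total variation distance at least $0.7$.

If $256\varepsilon^2n'\le\beta$, however, Jensen's inequality gives
$$1+\chi^2(\mathbb EP_F^{n'}\,\|\,P_0^{n'})=\mathbb E(1+256\varepsilon^2\langle F,F'\rangle)^{n'}\le\mathbb E e^{256\varepsilon^2n'\langle F,F'\rangle}\le2.$$
The distance is then at most $1/2$, a contradiction. ∎

The hypothesis of Lemma 4 is preserved when $\mathcal H$ is enlarged or unused features are added. In each application $\beta\to\infty$ with $k$, so the conclusion is $V=\Omega(\beta/\varepsilon^2)$ for large $k$.

**Lemma 5.** *Let $\sigma,\sigma'$ be independent uniform sign vectors, and let $G$ be a matrix with $\beta\|G\|_{\rm op}\le1/2$. Then*
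$$\mathbb E\exp(\beta\sigma^\top G\sigma')\le\exp(\beta^2\|G\|_F^2).$$

*Proof.* Since $\cosh t\le e^{t^2/2}$, we may replace first $\sigma$ and then $\sigma'$ by standard Gaussian vectors without decreasing the expectation. The resulting expectation is $\det(I-\beta^2G^\top G)^{-1/2}$. Now use $-\frac12\ln(1-t)\le t$ for $0\le t\le1/4$. ∎

We will take $F=\sum_i\sigma_ig_i$, where the random functions $g_i$ are independent of the signs, have disjoint supports, and satisfy $\|g_i\|^2\le1/K$. The matrix $G_{ij}=\langle g_i,g'_j\rangle$ then has operator norm at most $1/K$. For $\beta\le K/2$, Lemma 5 gives
$$
\mathbb E\exp(\beta\langle F,F'\rangle)\le\mathbb E\exp(\beta^2\|G\|_F^2).\tag{4}
$$
Let $\psi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$ be the Haar function.

### D.2 Lower bounds in Theorems 1 and 3(i)

Let $\mu$ be uniform on $[0,1)^d$. Set $L=\lfloor(\log k-d)/2\rfloor$ and $K=4^L$, so that $k2^{-d-2}\le K\le k2^{-d}$. Cut the first coordinate into $2^L$ equal slabs, and rescale each slab to a unit cube.

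In each slab, independently choose a uniform vector $(\ell_1,\dots,\ell_d)$ of nonnegative integers with sum $L$. There are $s=\binom{L+d-1}{d-1}$ choices. In that slab use the $2^L$ functions
$$\prod_{i=1}^d\psi(2^{\ell_i}x_i-n_i),\qquad n_i\in\{0,\dots,2^{\ell_i}-1\}.$$
This gives $K$ functions with disjoint supports and squared norm $1/K$. Their randomly signed sum $F$ is $\pm1$-valued and is computed by a tree with $2^dK\le k$ leaves.

Distinct tensor Haar functions are orthogonal. So $\|G\|_F^2=2^LA/K^2$, where $A\sim\mathrm{Bin}(2^L,1/s)$ counts the slabs in which the two choices agree. Take
$$\beta=\tfrac12\sqrt{K\min\{2^L,s\}}\le K/2,\qquad t=\frac{\beta^22^L}{K^2}=\frac{\min\{2^L,s\}}{4\cdot2^L}.$$
Since $t\le1/4$,
$$\mathbb Ee^{tA}\le\exp\big(2^L(e^t-1)/s\big)\le e^{1/2}<2.$$
By (4), Lemma 4 applies. For fixed $d$ we have $\beta\asymp\sqrt k\,(\log k)^{(d-1)/2}$. This completes the proof of Theorem 1.

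If $2\le d\le(\log k)/20$, then $L\ge8d$ and $\min\{2^L,s\}\ge8^{d-1}$. Hence $\beta^2\ge k4^d/128$. For larger $d$, use only $\lfloor(\log k)/20\rfloor$ features. For large $k$ this gives
$$V(\mathcal T_{k,d},\varepsilon)\ge c\sqrt k\,\min\{2^d,k^{1/20}\}/\varepsilon^2$$
with an absolute constant $c>0$. Thus $V=k^{1/2+o(1)}$ forces $d=o(\log k)$. Together with Section C.4, this proves Theorem 3(i). ∎

### D.3 Proof of Theorem 2

It suffices to treat dimension $r+1$ with $r\in\{1,2\}$. Let $K=2^L$ be the largest power of two with $2K\le k$. Let $\mu$ be uniform on points $(x,z)\in[0,1]^r\times[0,4K]$.

**Step 1: random strips.** For $0\le\ell\le L$, put
$$w_\ell=\frac1{L+1}\quad(r=1),\qquad w_\ell=\frac1{2(\ell+1)^2}\quad(r=2).$$
In both cases $\sum_\ell w_\ell\le1$. Let the $U_{\ell,b}$ be independent and uniform on $[0,1]^r$. Define $a_0=0$ and
$$a_i-a_{i-1}=\sum_{\ell=0}^Lw_\ell\,U_{\ell,\lceil i/2^\ell\rceil}\in[0,1]^r,\qquad1\le i\le K.$$
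This is a version of the walk of Häggström and Mossel (1998). Set
$$\lambda_i(x)=i+a_i^\top x,\qquad g_i(x,z)=\psi(z-\lambda_i(x)).$$

On $[0,1]^r$ we have $1\le\lambda_i\le3K$ and $\lambda_{i+1}\ge\lambda_i+1$. So the $g_i$ have disjoint supports and squared norm $1/(4K)$.

An oblique tree can compare $z$ in turn with $\lambda_1+\frac12,\lambda_2,\lambda_2+\frac12,\dots,\lambda_K+\frac12$. It has $2K$ leaves and can agree with $F=\sum_i\sigma_ig_i$ on every strip. Its correlation with $F$ is then $1/4$.

**Step 2: few strips interact.** Let $\rho(t)=\int\psi(z)\psi(z+t)\,dz$. Then
$$4K\,G_{ij}=I_{ij}:=\int_{[0,1]^r}\rho\big(\lambda_i(x)-\lambda'_j(x)\big)\,dx.$$
The function $\rho$ is even, is bounded in absolute value by one, vanishes outside $(-1,1)$, and has integral zero. So its first and second antiderivatives, taken from $-\infty$, also vanish outside $(-1,1)$.

Integrate in each variable in which $\lambda_i-\lambda'_j$ has nonzero slope. This expresses $I_{ij}$ as a linear combination of values of $\rho$, or of one of these antiderivatives, at the points $\lambda_i(v)-\lambda'_j(v)$, where $v$ is a vertex of the cube. Hence $I_{ij}=0$ unless $|\lambda_i(v)-\lambda'_j(v)|<1$ at some vertex.

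At each vertex, the values $\lambda'_j(v)$ are at least one apart. So for each $i$, at most eight indices $j$ have $I_{ij}\ne0$.

**Step 3: the size of an interaction.** Suppose $I_{ij}\ne0$, and put $q=\|a_i-a'_j\|_\infty$. Integrating first in the steepest variable gives $|I_{ij}|\le\min\{1,2/q\}$.

The vertex condition gives $|i-j|\le1+2q$. With $D_i=a_i-a'_i$, it follows that
$$\|D_i\|_\infty\le q+|i-j|\le1+3q.$$
Since $(2+3q)\min\{1,2/q\}\le8$, we get $|I_{ij}|\le8/(1+\|D_i\|_\infty)$. Consequently
$$
\|G\|_F^2\le\frac{32}{K^2}\sum_{i=1}^K\xi_i,\qquad\xi_i=(1+\|D_i\|_\infty)^{-2}.\tag{5}
$$

**Step 4: unpredictability.** Let $\mathcal F_i$ be generated by all the variables used in the first $i$ increments of the two walks.

For $1\le t\le K-i$, the set $\{i+1,\dots,i+t\}$ contains an entire dyadic block of some length $2^\ell\in(t/4,t]$. The variable $U_{\ell,b}$ of that block is not among those generating $\mathcal F_i$. It enters $D_{i+t}$ with coefficient $\tau=w_\ell2^\ell$. Conditionally on all other variables, $D_{i+t}$ is therefore uniform on a cube of side $\tau$.

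For $r=1$, this gives
$$\mathbb E[\xi_{i+t}\mid\mathcal F_i]\le2/\tau\le8(L+1)/t.$$

For $r=2$, the integral of $(1+\|y\|_\infty)^{-2}$ over a square of side $\tau$ is largest when the square is centered at zero. It is thus at most $8\ln(1+\tau)\le8\sqrt\tau$. Since $\tau\ge t/(8(1+\log t)^2)$,
$$\mathbb E[\xi_{i+t}\mid\mathcal F_i]\le8\tau^{-3/2}\le C(1+\log t)^3\,t^{-3/2}.$$

So there is a deterministic number $A$ such that, for every $0\le i\le K$,
$$1+\sum_{t=1}^{K-i}\mathbb E[\xi_{i+t}\mid\mathcal F_i]\le A.$$
Here $A=O(L^2)$ for $r=1$, and $A=O(1)$ for $r=2$.

**Step 5: an exponential moment.** We use the standard moment argument of Khasminskii. Each $\xi_i$ lies in $[0,1]$ and is $\mathcal F_i$-measurable. Conditioning successively from the largest index gives, for every integer $p\ge1$,
$$\mathbb E\Big(\sum_i\xi_i\Big)^p\le p!\sum_{i_1\le\dots\le i_p}\mathbb E[\xi_{i_1}\cdots\xi_{i_p}]\le p!\,A^p.$$
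Hence $\mathbb E\exp(\sum_i\xi_i/(2A))\le2$. By (4) and (5), Lemma 4 applies with $\beta=K/(8\sqrt A)$. This is $\Omega(k/\log k)$ for $r=1$ and $\Omega(k)$ for $r=2$. ∎

### D.4 Proof of Theorem 3(ii)

Let $L=\lfloor\log k\rfloor$, $K=2^L$ and $D=\lfloor d/L\rfloor\ge2$. Take independent uniform binary features, and form $L$ disjoint groups of $D$ features each.

In a complete tree of depth $L$, let each node on level $\ell$ independently query a uniform feature from group $\ell$. Let the $g_i$ be the indicators of its leaves. Then $F=\sum_i\sigma_ig_i$ belongs to $\mathcal T_{k,d}$.

Write $X_L=K^2\|G\|_F^2$, so that $X_0=1$. Let $X^{ab}$ be the corresponding quantity for subtree $a$ of the first tree and subtree $b$ of the second. Each $X^{ab}$ has the law of $X_{L-1}$ and is independent of the root features.

- With probability $1/D$, the roots query the same feature. Then $X_L=X^{00}+X^{11}$, with independent summands.
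- Otherwise the two root features are independent under $\mu$, and $X_L=\frac14\sum_{a,b}X^{ab}$.

Put $t=\frac14e^{-2L/D}$ and $y_\ell=\mathbb Ee^{tX_\ell}-1$. Using independence in the first case and convexity in the second,
$$1+y_\ell\le\frac{(1+y_{\ell-1})^2}{D}+\Big(1-\frac1D\Big)(1+y_{\ell-1}).$$
So $y_\ell\le(1+2/D)y_{\ell-1}$ whenever $y_{\ell-1}\le1$. Since $y_0\le2t$, induction gives $y_\ell\le2te^{2\ell/D}\le1/2$ for all $\ell\le L$.

By (4), Lemma 4 applies with
$$\beta=K\sqrt t=\tfrac12Ke^{-L/D}\ge\tfrac14k\exp(-2\log^2k/d).$$
Because $D\ge2$, we also have $\beta\ge\frac12(2/\sqrt e)^L$. This tends to infinity uniformly in $d$, which proves the claim. ∎

### D.5 Proof of Proposition 2

Let $K=\lfloor k/2\rfloor$, and let $\mu$ be uniform on $[0,1)^2$. With independent uniform signs, set
$$u(x_1)=\sum_{i=0}^{K-1}\sigma_i\psi(Kx_1-i),\qquad v(x_2)=\sum_{i=0}^{K-1}\tau_i\psi(Kx_2-i),\qquad F=uv.$$
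Let $h$ be positive when $u=1$ or $v=-1$. Its positive set is a union of $2K$ rectangles. It is also the disjunction of two trees with $2K$ leaves each. Since $u$ and $v$ are balanced, $\langle F,h\rangle=1/2$.

Finally,
$$\langle F,F'\rangle=K^{-2}\Big(\sum_i\sigma_i\sigma'_i\Big)\Big(\sum_j\tau_j\tau'_j\Big).$$
This is a bilinear form in independent signs, and its matrix has operator norm and Frobenius norm $1/K$. Lemma 5 with $\beta=K/2$ bounds the exponential moment by $e^{1/4}<2$. Lemma 4 gives the result. ∎
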